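\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fbar{\overline{F}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\one{\boldsymbol{1}}
\def\pf{\noindent{\sl Proof.} }
\def\epf{\hfill$\Box$\medskip}

\begin{document}
\title{On a Gap Theorem for Rapidly Varying Densities of Right-Tail Increasing Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tail density of a $d$-variate distribution with equivalent Gumbel-type margins describes its density near the diagonal. Contrary to a theorem stated by Li (2021), an integrable, locally uniform tail density need not determine the joint tail, even for a mixture of two normal laws. We prove that for right-tail increasing distributions there is a gap: either the tail density gives the exact joint tail, or the joint tail is at least the $(d-1+o(1))$-th power of the marginal tail. For a tail density of order $\kappa\in(d-1,d]$, the possible tail orders in this class are exactly $[1,d-1]\cup\{\kappa\}$. If the distribution is conditionally increasing and all its subvectors have tail densities, then $\kappa>d-1$ already gives the exact joint tail. This second threshold is sharp for every $d\ge3$.

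\medskip\noindent
{\bf Key words and phrases}: Tail density, tail order, rapid variation, right-tail increasing, conditionally increasing.
\end{abstract}

\section{Introduction and preliminaries}

Joint tail probabilities are seldom available in closed form, while densities often are. For heavy tails, regular variation passes from a density to its distribution when the convergence is uniform over directions \cite{HO84,HR87}. Li \cite[Theorem 2.9]{Li21} stated a counterpart for light tails: if the rescaled density converges locally uniformly to a tail density, then the rescaled joint survival function converges to the integral of that tail density. We call this conclusion the \emph{closure property}.

The statement is false without further assumptions. A tail density does not see mass at points where all coordinates are large but some are much larger than others. The argument in \cite[Proposition 2.8]{Li21} needs this mass to be negligible, and local uniformity does not ensure that. Our aim is to find how much of the statement survives under positive dependence. Throughout, the margins are tail equivalent and of Gumbel type, as in \cite{Li21}. The answer is governed by the number $d-1$.

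\begin{enumerate}
\item If a right-tail increasing distribution has a tail density but not the closure property, then its joint tail is at least $\Fbar_1(t)^{d-1+o(1)}$ (Theorem \ref{gap}). Thus a crude upper bound on the joint tail, along one sequence of thresholds, improves itself to exact asymptotics.
\item This lower bound is optimal. In this class, a tail density of order $\kappa\in(d-1,d]$ is compatible with exactly the tail orders in $[1,d-1]\cup\{\kappa\}$ (Theorem \ref{range}).
\item If the distribution is conditionally increasing and all its subvectors have tail densities, then $\kappa>d-1$ implies the closure property (Theorem \ref{closure}). For $d\ge 3$ this fails at every $\kappa\in(d-2,d-1)$, even with an integrable tail density (Proposition \ref{CIex}).
\end{enumerate}

Tail densities of higher order were related to tail order functions in \cite{LH15} under a uniform convergence assumption, and were computed for skew-elliptical laws in \cite{JL19}. The closure theorems of \cite{HR87} and, for operator scaling, \cite{Li25} assume convergence up to the faces of the orthant. The limit set method \cite{NW22} gives the tail order from the logarithm of the density along all rays. Siburg \cite{Si26} uses log-concavity to constrain a bivariate tail order function that is assumed to exist. Our results use asymptotic information on densities only near the diagonal, and they do not assume that the joint survival function varies regularly. It is classical that the density at the corner does not govern a normal orthant probability when Savage's condition fails \cite{Sa62,HH03}, but the tail density is then not integrable. Mixing is also a standard way to generate hidden tail behavior \cite{DR15}, and we use it in Section 2. To our knowledge the gap and the two thresholds are new.

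Section 2 treats right-tail increasing distributions, Section 3 treats conditionally increasing ones, and Section 4 lists what remains open. We first fix the setting.

Vectors are rows, inequalities between them are component-wise, and $\xx>s$ means that every component exceeds $s$. Let $d\ge2$ and $I=\{1,\dots,d\}$, and write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. The vector $\XX$ has density $f$. Its subvector $\XX_S$ has density $f_S$, and $\Fbar_i(t)=\P(X_i>t)>0$. For a self-neglecting function $m$, let $\Gamma_{-1}(m)$ be the class of positive measurable $V$ with $V(t+m(t)x)/V(t)\to e^{-x}$ locally uniformly as $t\to\infty$. We always assume that, for some such $m$ and constants $a_i>0$ with $a_1=1$,
\begin{equation}\label{margins}
\frac{m(t)f_i(t+m(t)x)}{\Fbar_1(t)}\to a_ie^{-x},\qquad
\frac{\Fbar_i(t+m(t)x)}{\Fbar_1(t)}\to a_ie^{-x},\qquad i\in I,
\end{equation}
locally uniformly in $x\in\R$. These are the marginal conditions of \cite[Section 2]{Li21}.

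\begin{Def}\label{d1}
\begin{enumerate}
\item $\XX_S$ has a \emph{tail density} $\lambda_S$ of \emph{order} $\kappa_S>0$ if $\lambda_S$ is positive and continuous and, for some $V_S\in\Gamma_{-1}(m)$,
\[
\frac{f_S(t\one+m(t)\xx)}{m^{-|S|}(t)V_S^{\kappa_S}(t)}\to\lambda_S(\xx)\quad\text{locally uniformly in }\xx\in\R^S.
\]
We omit the subscript when $S=I$. By \eqref{margins}, each $X_i$ has a tail density of order $1$.
\item $\XX$ has the \emph{closure property} if, in addition to having a tail density, it satisfies
\[
\frac{\P(\XX>t\one+m(t)\xx)}{V^\kappa(t)}\to\int_{[\xx,\infty)}\lambda(\yy)\,{\rm d}\yy<\infty,\qquad\xx\in\R^d.
\]
\item The \emph{tail order} of $\XX$ is $\lim_{t\to\infty}\log\P(\XX>t)/\log\Fbar_1(t)$, if this limit exists.
\end{enumerate}
\end{Def}

The tail order is at least $1$. It agrees with the tail order of \cite{HJ11}, the reciprocal of the coefficient in \cite{LT96}, whenever the latter exists.

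For disjoint $S,T\subset I$, write $\XX_T\uparrow\XX_S$ if the law of $\XX_T$ given $\XX_S=\xx$ has a version that is stochastically nondecreasing in $\xx$ on a set of probability one. The following notions go back to \cite{EP72}, \cite{BSS85} and \cite{MS01}, respectively.

\begin{Def}
\begin{enumerate}
\item $\XX$ is \emph{right-tail increasing} (RTI) if, for every $i$ and $\xx_{I-i}$, the probability $\P(\XX_{I-i}>\xx_{I-i}\mid X_i>x_i)$ is nondecreasing in $x_i$.
\item $\XX$ is \emph{stochastically increasing} (SI) if $\XX_{I-i}\uparrow X_i$ for every $i$.
\item $\XX$ is \emph{conditionally increasing} (CI) if $X_i\uparrow\XX_S$ whenever $i\notin S$.
\end{enumerate}
\end{Def}

Generating $\XX_T$ one coordinate at a time from conditional quantile functions shows that CI gives $\XX_T\uparrow\XX_S$ for all disjoint $S,T$. Hence CI implies SI, which implies RTI. For $d=2$, CI and SI coincide. All three properties depend only on the copula and pass to subvectors. SI and RTI are preserved under mixing of laws with the same univariate margins.

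The proofs use the standard exponential variables $Y_i=-\log\Fbar_i(X_i)$. Put
\[
D_S(s)=\P(\YY_S>s),\qquad D=D_I.
\]
For large $t$ the map $t\mapsto s=-\log\Fbar_1(t)$ is continuous and strictly increasing, and we set $R_S(s)=V_S^{\kappa_S}(t)$. Let $\mu_S$ be the measure with density $\lambda_S((y_i+\log a_i)_{i\in S})$. A \emph{box} is a product of nonempty bounded intervals $(u_i,v_i]$.

\begin{Lem}\label{reduce}
Suppose that $\XX_S$ has a tail density.
\begin{enumerate}
\item $\P(\YY_S\in s\one+B)/R_S(s)\to\mu_S(B)\in(0,\infty)$ for every box $B$.
\item $R_S(s+z)/R_S(s)\to e^{-\kappa_Sz}$ and $R_S(s)=e^{-\kappa_Ss+o(s)}$. For $\gamma<\kappa_S$ and all large $s$, we have $R_S(s+z)\le2e^{-\gamma z}R_S(s)$ for all $z\ge0$.
\item Let $S=I$. Then $D(s+c)\le\P(\XX>t)\le D(s-c)$ for some constant $c$ and all large $t$. If $\P(\YY>s\one+\yy)/R(s)\to\mu((\yy,\infty))<\infty$ for all $\yy$, then the closure property holds.
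\end{enumerate}
\end{Lem}

\pf By \eqref{margins}, the nondecreasing maps $x\mapsto-\log\Fbar_i(t+m(t)x)-s$ converge locally uniformly to $x-\log a_i$. So for fixed $y$, $\epsilon>0$ and large $t$, the event $\{Y_i>s+y\}$ lies between the two events $\{X_i>t+m(t)(y+\log a_i\pm\epsilon)\}$. This gives (1), by integrating the density, and (3), by the continuity of $\yy\mapsto\mu((\yy,\infty))$. Taking $i=1$ shows that $s+z$ corresponds to $t+m(t)(z+o(1))$. Hence $R_S\circ\log$ is regularly varying with index $-\kappa_S$, and (2) follows from Potter's bounds \cite[Theorem 1.5.6]{BGT87}.
\epf

In particular, the tail order is at most $\kappa$, and it equals $\kappa$ under the closure property.

\section{Rapid variation for right-tail increasing distributions}

Under RTI, raising one threshold by $L$ reduces an orthant probability of $\YY$ by a factor of at most $e^L$. Mass that has left the diagonal already has one large coordinate, so only $d-1$ thresholds remain to be raised.

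\begin{Lem}\label{rti}
Let $\YY$ be RTI with standard exponential margins, and let $S\subseteq I$ be nonempty. For $\boldsymbol0\le\yy\le\yy'$,
\begin{equation}\label{raise}
\P(\YY_S>\yy)\le\exp\Big\{\sum_{i\in S}(y_i'-y_i)\Big\}\,\P(\YY_S>\yy').
\end{equation}
Consequently $D_S(s)\ge e^{-|S|s}$ and, for $s,L\ge0$,
\begin{equation}\label{escape}
\P\Big(\YY_S>s,\ \max_{i\in S}Y_i>s+L\Big)\le|S|\,e^{(|S|-1)L}D_S(s+L).
\end{equation}
\end{Lem}

\pf The function $e^{y_i}\P(\YY_S>\yy)=\P(\YY_{S-i}>\yy_{S-i}\mid Y_i>y_i)$ is nondecreasing in $y_i\ge0$, which gives \eqref{raise}. For the lower bound take $\yy=\boldsymbol0$. For \eqref{escape}, apply \eqref{raise} to each event $\{Y_i>s+L,\ \YY_{S-i}>s\}$.
\epf

We now iterate \eqref{escape} across scales, in the manner of the iteration lemmas of elliptic regularity theory \cite[Chapter III]{Gi83}.

\begin{The}\label{gap}
Let $\XX$ be RTI with a tail density of order $\kappa$. Then either $\XX$ has the closure property, or for every $\epsilon>0$,
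\begin{equation}\label{lower}
\P(\XX>t)\ge\Fbar_1(t)^{\,d-1+\epsilon}\quad\text{for all sufficiently large }t.
\end{equation}
\end{The}

\pf Suppose that \eqref{lower} fails for some $\epsilon$. By Lemma \ref{reduce},
\[
d-1<\limsup_{s\to\infty}\frac{-\log D(s)}{s}\le\kappa .
\]
So there are numbers $d-1<\gamma<\gamma'<\kappa$ and a sequence $s_l\to\infty$ with $D(s_l)\le e^{-\gamma's_l}$. Fix $L>0$ with $de^{(d-1)L}\le e^{\gamma L}$. By Lemma \ref{reduce}(1) for the box $(0,L]^d$ and by \eqref{escape}, there is a constant $K$ such that
\[
D(s)\le KR(s)+e^{\gamma L}D(s+L)
\]
for all large $s$. Fix such an $s$ and apply this inequality $n$ times:
\[
D(s)\le K\sum_{k=0}^{n-1}e^{\gamma kL}R(s+kL)+e^{\gamma nL}D(s+nL).
\]
Choose $n$ with $s_l\le s+nL<s_l+L$. The last term is then at most $e^{\gamma L}e^{-(\gamma'-\gamma)s_l}$, which tends to $0$ as $l\to\infty$. By Lemma \ref{reduce}(2), the sum is at most $2R(s)\sum_{k\ge0}e^{-(\gamma'-\gamma)kL}$ when $s$ is large. Hence $D(s)\le K'R(s)$ for a constant $K'$ and all large $s$.

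Now fix $\yy\in\R^d$, put $c=\max_i|y_i|$, and let $M>c$. By \eqref{escape},
\[
0\le\P(\YY>s\one+\yy)-\P\big(\YY\in s\one+(\yy,M\one]\big)\le d\,e^{(d-1)(M+c)}K'R(s+M)
\]
for large $s$. So every limit point of $\P(\YY>s\one+\yy)/R(s)$ lies between
\[
\mu((\yy,M\one])\quad\text{and}\quad\mu((\yy,M\one])+dK'e^{(d-1)c}e^{-(\kappa-d+1)M}.
\]
Letting $M\to\infty$ shows that $\mu((\yy,\infty))$ is finite and is the limit. Lemma \ref{reduce}(3) completes the proof.
\epf

We turn to the sharpness of \eqref{lower}. Let $\overline\Phi$ be the standard normal survival function, and take $m(t)=1/t$. The centered normal density with correlation matrix $\Sigma$ satisfies
\begin{equation}\label{normal}
\phi_\Sigma(t\one+\xx/t)\sim\phi_\Sigma(\boldsymbol0)\,e^{-qt^2/2}\exp(-\xx\Sigma^{-1}\one^\top),\qquad q=\one\Sigma^{-1}\one^\top,
\end{equation}
locally uniformly in $\xx$. For $k\ge2$ and $1<q\le k$, let $N_{k,q}$ be the $k$-variate standard normal law with common correlation $\rho\in[0,1)$, where $q=k/(1+(k-1)\rho)$. It has a tail density of order $q$. The mean of its coordinates has variance $1/q$, so its joint tail is at most $\overline\Phi(\sqrt q\,t)$, and its tail order is $q$. Absorbing constants into $V$, we may take the tail density of $N_{d,\kappa}$ to be
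\[
\lambda^{(\kappa)}(\xx)=\exp\Big(-\frac{\kappa}{d}\sum_{i=1}^dx_i\Big),
\]
which is integrable over every upper orthant.

\begin{Pro}\label{mix}
Let $d\ge3$, $1\le\beta\le d-1$ and $\beta<\kappa\le d$. There is an SI distribution with standard normal margins, tail density $\lambda^{(\kappa)}$ of order $\kappa$, and tail order $\beta$. If $\beta>1$, it can be chosen as a mixture of two normal laws, and then all its subvectors have tail densities.
\end{Pro}

\pf Let $\beta>1$. Take $\XX_{I-d}$ with law $N_{d-1,\beta}$, let $\overline X$ be the mean of its coordinates, and put
\[
X_d=b\overline X+\epsilon N,\qquad b=\sqrt{\beta(1-\epsilon^2)},
\]
with $N$ an independent standard normal variable. The resulting normal law $P_\beta$ has standard margins and nonnegative correlations, so it is SI. Its correlation matrix satisfies $\one\Sigma^{-1}\one^\top=\beta+(b-1)^2/\epsilon^2$. Choose $\epsilon>0$ so small that $b>1$ and this number is at least $\kappa+2$. Since $b>1$, for $t>0$ we have
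\[
\tfrac12\P(\XX_{I-d}>t)\le\P(\XX>t)\le\P(\XX_{I-d}>t),
\]
so $P_\beta$ has tail order $\beta$.

The mixture $\frac12N_{d,\kappa}+\frac12P_\beta$ is SI and has tail order $\beta$. By \eqref{normal}, its tail density comes from $N_{d,\kappa}$ alone. For any subvector, \eqref{normal} shows that the component with the smaller $q$ supplies a tail density, and that the two contributions add if the values of $q$ agree.

For $\beta=1$, choose $\beta_n\downarrow1$ in $(1,d-1]$ and let $\Sigma_n$ be the correlation matrix of $P_{\beta_n}$. For $\|\xx\|\le t$ and a constant $c_n$,
\[
(t\one+\xx/t)\Sigma_n^{-1}(t\one+\xx/t)^\top\ge(\kappa+2)t^2-c_nt\ge(\kappa+1)t^2-c_n^2/4.
\]
Thus $\phi_{\Sigma_n}(t\one+\xx/t)\le K_ne^{-(\kappa+1)t^2/2}$ for these $\xx$, with constants $K_n$. Take $p_n>0$ with $\sum p_n=\frac12$ and $\sum p_nK_n<\infty$. Then $\frac12N_{d,\kappa}+\sum p_nP_{\beta_n}$ is SI, has tail density $\lambda^{(\kappa)}$, and has tail order $1$.
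\epf

For $d=2$ we use the diagonal copulas of Fredricks and Nelsen \cite{FN97}. If $\delta:[0,1]\to[0,1]$ is nondecreasing and $2$-Lipschitz, with $\delta(1)=1$ and $\delta(u)\le u$, then $\min\{u,v,(\delta(u)+\delta(v))/2\}$ is a copula.

\begin{Pro}\label{biv}
Let $d=2$ and $1<\kappa\le2$. There is an RTI distribution with standard normal margins, tail density $\lambda^{(\kappa)}$ of order $\kappa$, and tail order $1$.
\end{Pro}

\pf For $\theta\in[\frac18,\frac14]$, put $\ell_\theta(u)=1/(1-\theta\log u)$ and $\delta_\theta(u)=u\ell_\theta(u)$. Then $\delta_\theta'=\ell_\theta+\theta\ell_\theta^2\in(0,\frac54]$. Let $C_\theta$ be the corresponding diagonal copula, and let $C$ be the average of $C_\theta$ over $\theta$.

We first show that $C_\theta(u,v)/u$ is nonincreasing in $u$. It is the minimum of $1$, $v/u$ and $(\delta_\theta(u)+\delta_\theta(v))/(2u)$. With $\ell=\ell_\theta(u)$, the derivative of the third term has the sign of $\theta u\ell^2-\delta_\theta(v)$. Where that term is the minimum, we have $v\ge u\ell/2$. Moreover
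\[
1/\ell_\theta(u\ell/2)=1/\ell+\theta\log(2/\ell)\le(1+2\theta)/\ell .
\]
Hence $\delta_\theta(v)\ge u\ell^2/(2+4\theta)\ge\theta u\ell^2$, as required. By symmetry, the law $P$ with survival function $C(\overline\Phi(x_1),\overline\Phi(x_2))$ is RTI. Its tail order is $1$, because $C(u,u)\ge u\ell_{1/4}(u)$.

Off the curves $\delta_\theta(u)+\delta_\theta(v)=2\min(u,v)$, the copula $C_\theta$ is locally a sum of functions of one variable. So its mass lies on these curves. The branch below the diagonal is the graph $v=h_\theta(u)$ defined by $2v-\delta_\theta(v)=\delta_\theta(u)$. For $0<u<1$, implicit differentiation gives $\partial_\theta h_\theta(u)<0$. By Fubini's theorem, a planar null set therefore meets this graph only above a null set of $u$, for almost every $\theta$. The other branch is symmetric, so $C$ is absolutely continuous.

Finally, $h_\theta(u)\le\delta_\theta(u)\le u\ell_{1/8}(u)=o(u)$ as $u\to0$. So for $\xx$ in any compact set, the density of $P$ vanishes at $t\one+\xx/t$ once $t$ is large. The mixture $\frac12N_{2,\kappa}+\frac12P$ has all the stated properties.
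\epf

Together these results identify the possible tail orders.

\begin{The}\label{range}
Let $d\ge2$ and $d-1<\kappa\le d$. The tail orders of RTI distributions with a tail density of order $\kappa$ form exactly the set $[1,d-1]\cup\{\kappa\}$. All of them occur with standard normal margins and the tail density $\lambda^{(\kappa)}$. For $d\ge3$, all of them occur among SI distributions.
\end{The}

\pf Theorem \ref{gap} excludes every other value. The value $\kappa$ is attained by $N_{d,\kappa}$, and the rest by Propositions \ref{mix} and \ref{biv}.
\epf

\begin{Rem}
There is no gap under positive quadrant dependence. Let $1<\beta<\kappa\le2$, and repeat the construction of Proposition \ref{biv} with $\delta_\theta(u)=u^\theta$, $\theta\in[\beta,2]$. Now $C_\theta(u,v)\ge uv$, since $(u^\theta+v^\theta)/2\ge(uv)^{\theta/2}$. As before, $C$ is absolutely continuous and $h_\theta(u)\le u^\beta=o(u)$. The final mixture has a tail density of order $\kappa$ and tail order $\beta$.
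\end{Rem}

\begin{Exa}
Let $Z_1,Z_2,Z_3$ be independent standard normal variables. With probability $\frac12$ each, let $\XX$ be
\[
(Z_1,Z_2,Z_3)\qquad\text{or}\qquad\big(Z_1,\ Z_2,\ 0.7(Z_1+Z_2)+\sqrt{0.02}\,Z_3\big).
\]
The values of $q$ in \eqref{normal} are $3$ and $10$. So $\XX$ satisfies the hypotheses of \cite[Theorem 2.9]{Li21} with $\kappa=3$ and $\lambda(\xx)=e^{-x_1-x_2-x_3}$. Yet $\P(\XX>t)\ge\frac14\overline\Phi(t)^2$ for $t>0$.
\end{Exa}

\section{Rapid variation for conditionally increasing distributions}

We now show that CI rules out the second alternative of Theorem \ref{gap} when $\kappa>d-1$ and the subvectors have tail densities. Only logarithmic estimates are needed, since Theorem \ref{gap} then supplies the exact asymptotics. Write $g(s)\preceq e^{-\gamma s}$ if $g(s)\le e^{-\gamma s+o(s)}$ as $s\to\infty$.

In the next two results, $\YY$ is CI with standard exponential margins, and for every nonempty $S\subseteq I$ there is a number $\kappa_S$ such that
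\begin{equation}\label{boxes}
\P(\YY_S\in s\one+B)=e^{-\kappa_Ss+o(s)}\quad\text{for every box }B\subset\R^S.
\end{equation}
Put $\kappa=\kappa_I$ and $E_S(s)=\{\YY_S\in(s,s+1]^S\}$. We repeatedly use the following consequence of $\YY_T\uparrow\YY_S$. If $A$ and $A'$ have positive probability and every point of $A$ is below every point of $A'$, then
\begin{equation}\label{mono}
\P(\YY_T>\yy\mid\YY_S\in A)\le\P(\YY_T>\yy\mid\YY_S\in A').
\end{equation}
The same holds, almost everywhere, with a single point in place of either set.

\begin{Def}
\begin{enumerate}
\item A nonempty set $S\subseteq I$ is \emph{tame} if
\[
\P(\YY_S\in s\one+B,\ \YY_{I\setminus S}>s+z)\preceq e^{-\kappa s}
\]
for every box $B$ and every $z\in\R$. By \eqref{boxes}, $I$ is tame.
\item A nonempty proper subset $T$ is \emph{carried} if there is a $p>0$ such that, for every $L$,
\[
\P(\YY_T>s+L\mid E_{I\setminus T}(s))\ge p\quad\text{for all large }s.
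\]
\end{enumerate}
\end{Def}

\begin{Lem}\label{flux}
Let $S$ be a nonempty proper subset with $\kappa_S<\kappa$, and let $T=I\setminus S$. If $S+k$ is tame for every $k\in T$, then $S$ is tame or $T$ is carried.
\end{Lem}

\pf Put $\eta=\kappa-\kappa_S$ and $M(s,z)=\P(\YY_T>s+z\mid E_S(s))$. Let $z<z'$. If $\YY_T>s+z$ holds but $\YY_T>s+z'$ fails, then $Y_k\in(s+z,s+z']$ for some $k\in T$. Since each $S+k$ is tame,
\begin{equation}\label{slab}
0\le M(s,z)-M(s,z')\preceq e^{-\eta s}.
\end{equation}
Fix $z$ and let $\Delta(s)=M(s,z-2)-M(s,z)$. For $1\le h\le2$, \eqref{mono} gives
\[
M(s,z)\le M(s+h,z-h)\le M(s+h,z)+\Delta(s+h).
\]
Every $s'\ge s+1$ can be reached from $s$ by steps of this kind. Therefore
\[
M(s,z)\le\liminf_{s'\to\infty}M(s',z)+\sum_{n\ge1}\ \sup_{r\ge s+n}\Delta(r),
\]
and the sum is $\preceq e^{-\eta s}$ by \eqref{slab}. It follows that $\lim_sM(s,z)$ exists. By \eqref{slab}, this limit does not depend on $z$.

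If the limit is positive, $T$ is carried. If it is zero, then $M(s,z)\preceq e^{-\eta s}$ for every $z$. Given a box $B$, choose $h$ with $B\subset(-\infty,h]^S$. By \eqref{mono} and \eqref{boxes},
\[
\P(\YY_S\in s\one+B,\ \YY_T>s+z)\le\P(\YY_S\in s\one+B)\,M(s+h,z-h)\preceq e^{-\kappa s},
\]
so $S$ is tame.
\epf

\begin{Pro}\label{logorder}
If $\kappa>d-1$, then $D(s)=e^{-\kappa s+o(s)}$.
\end{Pro}

\pf The lower bound is immediate from \eqref{boxes}. We prove the upper bound by induction on $d$, the case $d=1$ being trivial. Let $d\ge2$. The induction hypothesis says that, for nonempty proper subsets $S$,
\begin{equation}\label{IH}
\kappa_S>|S|-1\quad\Longrightarrow\quad D_S(s)=e^{-\kappa_Ss+o(s)}.
\end{equation}
Since $D_S(s)\ge e^{-|S|s}$, it follows that $\kappa_S\le|S|<\kappa$ for all these $S$. So the condition $\kappa_S<\kappa$ in Lemma \ref{flux} always holds.

\medskip\noindent
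(1) \emph{If $\{j\}$ is not carried, then $I-j$ is tame and $\kappa_{I-j}>d-2$.}
Tameness follows from Lemma \ref{flux}. By \eqref{mono}, for large $s$,
\begin{align*}
\P(Y_j>s-\log d\mid E_{I-j}(s))&\ge\P(Y_j>s-\log d,\ \YY_{I-j}\le s\one)\\
&\ge de^{-s}-(d-1)e^{-s}=e^{-s}.
\end{align*}
Hence $e^{-s}\P(E_{I-j}(s))\preceq e^{-\kappa s}$, and $\kappa_{I-j}\ge\kappa-1>d-2$.

\medskip\noindent
(2) \emph{The case $d=2$.}
Neither singleton is carried, because
\[
\P(Y_i>s+L\mid s<Y_{3-i}\le s+1)\le e^{-L}/(1-e^{-1}).
\]
So both singletons are tame. Splitting according to the smaller coordinate,
\[
D(s)\le\sum_{i=1}^2\sum_{n\ge0}\P(s+n<Y_i\le s+n+1,\ Y_{3-i}>s+n)\preceq e^{-\kappa s}.
\]
From now on let $d\ge3$.

\medskip\noindent
(3) \emph{At least two singletons are not carried.}
Suppose that $\{i\}$ is carried, with constant $p$. Compare with $E_{I-i}(s-1)$ using \eqref{mono}. For each $L>0$ and all large $s$, this gives
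\[
\P(Y_i>s+L,\ \YY_{I-i}>\yy)\ge p\,\P(\YY_{I-i}>\yy)\qquad\text{whenever }\yy\ge s\one.
\]
So raising the threshold of $Y_i$ from $s$ to $s+L$ retains at least a fraction $p$ of the probability of an orthant whose corner is above $s\one$.

If all singletons were carried, we would get $D(s+L)\ge p'D(s)$ for large $s$, with $p'>0$ independent of $L$. Iterating, and then letting $L\to\infty$, gives $D(s)=e^{o(s)}$. This contradicts $D(s)\le e^{-s}$.

If all singletons except $\{j\}$ were carried, we could raise the threshold of $Y_j$ by \eqref{raise} and get $D(s+L)\ge p'e^{-L}D(s)$. In the same way this gives $D(s)=e^{-s+o(s)}$. But (1) and \eqref{IH} give $D(s)\le D_{I-j}(s)=e^{-\kappa_{I-j}s+o(s)}$ with $\kappa_{I-j}>d-2\ge1$, a contradiction.

\medskip\noindent
(4) \emph{A tame set of size $d-2$.}
Let $\{j\}$ and $\{k\}$ be distinct singletons that are not carried, and put $H=I\setminus\{j,k\}$. By (1) and \eqref{IH}, for $i\in\{j,k\}$ the set $H+i$ is tame and
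\begin{equation}\label{Hi}
D_{H+i}(s)=e^{-\kappa_{H+i}s+o(s)},\qquad\kappa_{H+i}>d-2.
\end{equation}
If $\{j,k\}$ were carried, then $D_{H+j}(s)\ge p\,\P(E_H(s))$ for large $s$. This would give $\kappa_{H+j}\le\kappa_H\le d-2$, contradicting \eqref{Hi}. So $H$ is tame by Lemma \ref{flux}. Also $D_H(s)\le e^sD_{H+j}(s)$ by \eqref{raise}. Thus $\kappa_H>d-3$, and \eqref{IH} gives $D_H(s)=e^{-\kappa_Hs+o(s)}$.

\medskip\noindent
(5) \emph{The upper bound.}
Let $s$ be large, let $n\ge0$ be an integer, and put $r=s+n$. Write $\P_{\xx}$ for probability conditional on $\YY_H=\xx$. For $i\in\{j,k\}$ and almost every $\xx\in(r+1,r+2]^H$, \eqref{mono} and \eqref{raise} give
\begin{align*}
\P_{\xx}(Y_i>s)&\le\P(Y_i>s\mid E_H(r+2))\le\frac{e^nD_{H+i}(r)}{\P(E_H(r+2))},\\
\P_{\xx}(Y_i>r)&\ge\P(Y_i>r\mid E_H(r))\ge\frac{\P(E_{H+i}(r))}{\P(E_H(r))}.
\end{align*}
By \eqref{boxes} and \eqref{Hi}, we get $\P_{\xx}(Y_i>s)\le e^n\omega(r)\P_{\xx}(Y_i>r)$, where $\omega(r)=e^{o(r)}$ depends on $r$ only.

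Since $\YY$ is CI, the pair $(Y_j,Y_k)$ is SI, hence RTI, under $\P_{\xx}$ for almost every $\xx$. Raising its two thresholds in turn,
\begin{align*}
\P_{\xx}(Y_j>s,Y_k>s)&\le\P_{\xx}(Y_j>r,Y_k>r)\prod_{i\in\{j,k\}}\frac{\P_{\xx}(Y_i>s)}{\P_{\xx}(Y_i>r)}\\
&\le e^{2n}\omega(r)^2\,\P_{\xx}(Y_j>r,Y_k>r).
\end{align*}
Averaging over $\xx$ and using the tameness of $H$, we obtain
\begin{equation}\label{cond}
\P(Y_j>s,Y_k>s\mid E_H(r+1))\le e^{2n}e^{-(\kappa-\kappa_H)r+o(r)},
\end{equation}
where the term $o(r)$ again depends on $r$ only.

The events $A_n=\{\YY_H>s,\ r<\max_{i\in H}Y_i\le r+1\}$, $n\ge0$, partition $\{\YY_H>s\}$. By \eqref{escape}, $\P(A_n)\le(d-2)e^{(d-3)n}D_H(r)$. By \eqref{mono}, $\P(Y_j>s,Y_k>s\mid A_n)$ is at most the left side of \eqref{cond}. So for any $\gamma\in(d-1,\kappa)$ and all large $s$,
\[
D(s)\le\sum_{n\ge0}e^{(d-1)n}e^{-\gamma(s+n)}=O(e^{-\gamma s}).
\]
Letting $\gamma\uparrow\kappa$ completes the induction.
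\epf

This yields a closure criterion that needs no prior bound on the joint tail.

\begin{The}\label{closure}
Let $\XX$ be CI, and suppose that $\XX_S$ has a tail density for every nonempty $S\subseteq I$. If $\kappa>d-1$, then $\XX$ has the closure property. In particular, every bivariate SI distribution with a tail density of order $\kappa>1$ has the closure property.
\end{The}

\pf Lemma \ref{reduce} gives \eqref{boxes}. By Proposition \ref{logorder}, the tail order of $\XX$ is $\kappa>d-1$. So \eqref{lower} fails for small $\epsilon$, and Theorem \ref{gap} applies. For $d=2$, the assumption on proper subvectors is part of \eqref{margins}.
\epf

\begin{Rem}
CI cannot be weakened to RTI when $d=2$, by Proposition \ref{biv}. It cannot be weakened to SI when $d\ge3$, by Proposition \ref{mix}.
\end{Rem}

Mixing need not preserve CI when $d\ge3$, so the sharpness of the threshold requires a different construction.

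\begin{Pro}\label{CIex}
Let $d\ge3$ and $d-2<\kappa<d-1$. There is a CI distribution satisfying \eqref{margins} with the following properties. All its subvectors have tail densities. Its own tail density has order $\kappa$ and is integrable over every upper orthant. Its tail order is strictly less than $\kappa$.
\end{Pro}

\pf Appending an independent standard exponential coordinate preserves these properties and raises both orders by one. So let $d=3$, and take $m=1$. Choose
\[
\tfrac12<\alpha<\sigma<1,\qquad b=2\alpha-1,\qquad b/\sigma<\theta<b/\alpha .
\]
Note that $\theta<2-1/\alpha<\alpha$. Write $z=x_3$ and $w=\min(x_1,x_2)$, with corresponding random variables $Z$ and $W$, and put
\begin{equation}\label{dens}
f(x_1,x_2,z)=K\exp\{bz-x_1-x_2+\theta(w-\sigma z)_+\},\qquad0<\alpha z<w,
\end{equation}
with $f=0$ elsewhere. The computations below show that a normalizing constant $K$ exists.

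\medskip\noindent
(1) \emph{Tails.}
For a standard exponential variable $\xi$, let
\[
\psi(x,z)=\mathbb E\exp\{\theta(\min(x,\alpha z+\xi)-\sigma z)_+\}.
\]
This function is nondecreasing in $x$, lies in $[1,1/(1-\theta)]$, and tends to $1$ as $z\to\infty$, uniformly in $x$. Integrating \eqref{dens} gives
\begin{align*}
f_{13}(x,z)=f_{23}(x,z)&=Ke^{-x-(1-\alpha)z}\psi(x,z),\qquad0<\alpha z<x,\\
f_{12}(x_1,x_2)&=Ke^{-x_1-x_2}N(w),\qquad N(w)=\int_0^{w/\alpha}e^{by+\theta(w-\sigma y)_+}\,{\rm d}y.
\end{align*}
From the first formula, each univariate density is continuous on $(0,\infty)$ and asymptotic to a positive multiple of $e^{-x}$. Since $\theta\sigma>b$ and $\theta<b/\alpha$, we have $N(w)\sim e^{bw/\alpha}/b$. So \eqref{margins} holds and all pairs have tail densities. For $\xx$ in a compact set and $t$ large,
\[
f(t\one+\xx)=Ke^{-\kappa t}\exp\{-x_1-x_2+\theta\min(x_1,x_2)-(\theta\sigma-b)x_3\},
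\]
where $\kappa=2-b-\theta(1-\sigma)$. This tail density is integrable over upper orthants, because $\theta<1$ and $\theta\sigma>b$.

The formula for $f_{12}$ gives $\P(\XX>t)=O(e^{-t/\alpha})$, as $2-b/\alpha=1/\alpha$. The region $t<x_1,x_2<t+1$, $t/\alpha-1<z<t/\alpha$ gives a matching lower bound. So the tail order is $1/\alpha$, and
\[
\kappa-1/\alpha=(b/\alpha)(1-\alpha)-\theta(1-\sigma)>0.
\]
With $\sigma=\alpha^{1/2}$ and $\theta=b\alpha^{-3/4}$, the order $\kappa$ is continuous in $\alpha$ and has limits $2$ and $1$ at the ends of $(\frac12,1)$. Thus it takes every value in $(1,2)$.

\medskip\noindent
(2) $Z\uparrow(X_1,X_2)$.
The conditional law depends only on $w$. For $z<w/\alpha$, its distribution function is $N_z(w)/N(w)$, where $N_z$ is the integral defining $N$ restricted to $(0,z)$. Clearly $N_z'\le\theta N_z$, while
\[
N'(w)-\theta N(w)=\frac{e^{bw/\alpha}}{\alpha}-\theta\int_{w/\sigma}^{w/\alpha}e^{by}\,{\rm d}y\ge\Big(\frac1\alpha-\frac\theta b\Big)e^{bw/\alpha}>0.
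\]
So $N$ is increasing and $N_z/N$ is nonincreasing.

\medskip\noindent
(3) $X_1\uparrow(X_2,Z)$ \emph{and} $W\uparrow Z$.
For $k\in\{1,2\}$ and $x\in(0,\infty]$, consider the law with density proportional to
\[
g(y)=\exp\{-ky+\theta(\min(y,x)-\sigma z)_+\},\qquad y>\alpha z.
\]
For $k=1$ it is the law of $X_1$ given $(X_2,Z)=(x,z)$. For $k=2$ and $x=\infty$ it is the law of $W$ given $Z=z$. Increasing $x$ multiplies $g$ by a nondecreasing function of $y$, so the law increases stochastically in $x$.

Its survival function at $v>\alpha z$ is $G_v/G$, where $G_v=\int_v^\infty g$ and $G=\int_{\alpha z}^\infty g$. Where $\sigma z\ge x$, only the lower limit in $G$ depends on $z$, so the ratio increases in $z$. Where $\sigma z<x$, we have $\partial_zG_v\ge-\theta\sigma G_v$, whereas
\[
\partial_zG+\theta\sigma G=-\alpha e^{-k\alpha z}+\theta\sigma\int_{\alpha z}^{\sigma z}e^{-ky}\,{\rm d}y\le(\theta\sigma-\alpha)e^{-k\alpha z}<0.
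\]
So the ratio increases in $z$ there as well.

\medskip\noindent
(4) \emph{Conditioning on one variable.}
Given $Z$, the pair $(X_1,X_2)$ is obtained from $(W,W)$ by adding an independent standard exponential variable to a coordinate chosen at random. So $X_1\uparrow Z$ by (3). Given $X_1=x$, the density of $X_2$ is proportional to $e^{-y}N(\min(x,y))$. Since $N$ is increasing, $X_2\uparrow X_1$. Hence $W\uparrow X_1$, and $Z\uparrow X_1$ by (2). The remaining cases follow by symmetry in $X_1$ and $X_2$, so $\XX$ is CI.
\epf

\begin{Exa}\label{edge}
Theorem \ref{closure} also fails at $\kappa=d-1$ when $d\ge3$. Taking $\alpha=\frac12$ and $\theta=0$ in \eqref{dens} gives the density $e^{-x_1-x_2}$ on $0<z<2w$. Here $N(w)=2w$, $\psi=1$, and $Z$ is uniform on $(0,2W)$ given $(X_1,X_2)$. The arguments above show that this law is CI and that all its subvectors have tail densities. We have $\kappa=2$ and $V^\kappa(t)=e^{-2t}$, but $\P(\XX>t)=(t+1)e^{-2t}$. Independent coordinates again extend the example to $d>3$. In this case $\lambda$ is not integrable.
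\end{Exa}

\section{Concluding Remarks}

Local uniformity alone does not carry rapid variation from a density to its distribution. For right-tail increasing distributions it does so as soon as the joint tail falls below a power of the marginal tail greater than $d-1$, even along a single sequence. For conditionally increasing distributions whose subvectors have tail densities, it is enough that the order of the tail density exceeds $d-1$. The examples show that the first threshold is optimal for every $d\ge2$ and the second for every $d\ge3$.

Two questions are left open. We do not know whether the tail densities of proper subvectors can be dropped from Theorem \ref{closure} when $d\ge3$. Nor do we know whether integrability of $\lambda$ restores the closure property for such distributions at $\kappa=d-1$, a case that Example \ref{edge} does not cover.

\end{document}
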